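\documentclass[12pt]{iopart}

\newcommand{\bJ}{{\mbox{\boldmath $J$}}}
\newcommand{\bB}{{\mbox{\boldmath $B$}}}
\newcommand{\bM}{{\mbox{\boldmath $M$}}}
\newcommand{\bK}{{\mbox{\boldmath $K$}}}
\newcommand{\bu}{{\mbox{\boldmath $u$}}}
\newcommand{\bh}{{\mbox{\boldmath $h$}}}
\newcommand{\bd}{{\mbox{\boldmath $d$}}}
\newcommand{\bxi}{{\mbox{\boldmath $\xi$}}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Prob}{{\rm Prob}}

\begin{document}
\letter{An elementary solution of on-line Hebbian learning from a
restricted training set with a reversed wedge teacher}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the exact solution, due to Inoue and Coolen, for a
perceptron trained by the on-line Hebb rule on a restricted set of binary
examples labelled by a reversed wedge teacher. When the order of presentation
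is held fixed, the student vector is a sum of independent terms, one per
example. Moment bounds show that its length and its overlap with the teacher
concentrate, and that all its components are small. Deleting one term preserves
these properties. The central limit theorem for sums of random signs then
yields the generalization error, the non-Gaussian field distribution and the
training error. The argument also shows that all these quantities are
self-averaging.
\end{abstract}

A neural network that is trained on-line from a set of examples proportional in
size to its input dimension sees the same examples repeatedly. Its weights become
correlated with them, and its fields on the training set cease to be Gaussian.
This regime has been studied with generating functionals \cite{Horner,HC},
dynamical replica theory \cite{CS} and the cavity method \cite{WLT,LW}.
The standard test case is the Hebb rule, which was solved by Rae, Sollich and
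Coolen \cite{Rae}. Inoue and Coolen \cite{IC} worked out the solution for the
reversed wedge teacher \cite{Watkin}, whose rule a perceptron student cannot
represent. The derivation in \cite{Rae}, on which \cite{IC} relies, averages a
characteristic function over the order of presentation, expands the logarithm
of the resulting product, finds the limits of two auxiliary sums, and finally
recognizes the separately computed order parameters in the exponent.
Self-averaging over training sets is assumed. Luo and Wong \cite{LW} recovered
the field distribution, for Gaussian inputs, from a general cavity theory. Their
route is quick for the Hebb rule, but it takes the Gaussian law of the cavity
field and the self-averaging of the order parameters as given. A rigorous theory
for general learning rules was recently obtained by Fan and Wang \cite{FW},
through time discretization and approximate message passing. It requires the
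update to be twice continuously differentiable in the teacher field, which is not
the case here.

In this letter we prove the solution of \cite{IC} from scratch. The splitting of
the student field into a Gaussian part and an independent remainder was found in
\cite{Rae}. The description of the remainder by Poisson distributed presentations
comes from \cite{HC,LW}, and removing one example is the basic idea of the cavity
method. Our contribution is to reduce the whole solution to three properties of
the student vector, which are checked by second and fourth moments at a fixed
order of presentation. The field distribution then follows from an exact one-line
identity. Beyond Chebyshev's inequality we use only textbook facts on weak
convergence \cite{Bill} and Fourier inversion.

The inputs $\bxi$ are uniformly distributed on $\{-1,1\}^N$. The teacher has a
unit weight vector $\bB$ with $b\equiv\max_i|B_i|\to0$ as $N\to\infty$, and
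its output is
\[
T(y)={\rm sgn}[y(a-y)(a+y)],\qquad y=\bB\cdot\bxi .
\]
Here $0\le a\le\infty$, with $T(y)={\rm sgn}[y]$ for $a=\infty$, and
${\rm sgn}[0]=1$. The student, with weights $\bJ$, answers
${\rm sgn}[\bJ\cdot\bxi]$. We say that a sequence of vectors $\bu$, indexed by
$N$, is {\em of type} $(q,r)$ if
\begin{equation}
|\bu|^2\to q,\qquad \bB\cdot\bu\to r,\qquad \max_i|u_i|\to0 .
\label{type}
\end{equation}
For random vectors these limits are taken in probability. For non-random $\bu$
of type $(q,r)$, the estimate $\log\cos s=-s^2/2+O(s^4)$ gives
\begin{equation}
\fl
\bra {\rm e}^{i(k\bu\cdot\bxi+k'y)}\ket_{\xi}
=\prod_{j}\cos(ku_j+k'B_j)\ \to\
{\rm e}^{-\frac12(qk^2+2rkk'+k'^2)} .
\label{clt}
\end{equation}
Thus $(\bu\cdot\bxi,y)$ converges in distribution to $(rY+\sqrt{q-r^2}\,Z,\,Y)$,
where $Y$ and $Z$ are independent standard Gaussian variables. By the mapping
theorem, such convergence carries over to any function whose discontinuities
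have probability zero under the limit law. The jumps of $T$ are therefore harmless.

In particular, let $\bJ$ be of type $(Q,R)$ with $\Delta\equiv\sqrt{Q-R^2}>0$.
The probability $E_g[\bJ]$ that student and teacher disagree on a fresh input
then tends to $\Prob[T(Y)(RY+\Delta Z)<0]$. Conditioning on $Y$, we find that this equals
\begin{equation}
E_g=\int_0^a\!Du~{\rm erfc}\Big[\frac{Ru}{\sqrt2\,\Delta}\Big]
+\int_a^\infty\!Du~{\rm erfc}\Big[-\frac{Ru}{\sqrt2\,\Delta}\Big],
\label{Eg}
\end{equation}
where $Du=\phi(u)\,du$ and $\phi$ is the standard Gaussian density. For random
vectors of a given type, the product in (\ref{clt}) and the error $E_g[\bJ]$
converge to the same limits in probability, as one sees by passing to
subsequences along which (\ref{type}) holds almost surely.

The training set consists of $p$ independent inputs $\bxi^\mu$, with fields
$y^\mu=\bB\cdot\bxi^\mu$ and labels $T^\mu=T(y^\mu)$. Learning proceeds by
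\begin{equation}
\bJ(\ell+1)=\sigma\bJ(\ell)+\frac{\eta}{N}\,T^{\mu(\ell)}\bxi^{\mu(\ell)},
\qquad \sigma=1-\frac{\gamma}{N},
\label{rule}
\end{equation}
with learning rate $\eta>0$ and weight decay $\gamma\ge0$. The indices
$\mu(\ell)$, which make up the {\em path}, are uniform on $\{1,\ldots,p\}$ and
independent of each other and of the inputs. We write $\bra\cdots\ket_{\rm sets}$
for the average over training sets at fixed path, and $\bra\cdots\ket$ for the
average over all randomness. We study $\bJ=\bJ(m)$ as $N\to\infty$ with
$p/N\to\alpha\in(0,\infty)$ and $m/N\to t\in(0,\infty)$. The initial vector
$\bJ_0$ is non-random and of type $(Q_0,R_0)$. That its components are small is
assumed explicitly in \cite{Rae} and tacitly in \cite{IC}, where the initial field
is Gaussian; for $\bJ_0=(1,0,\ldots,0)$ that field would be $\pm1$.

The result to be proved has four parts, of which the first three form the
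solution of \cite{IC}.
\begin{enumerate}
\item The averages of $|\bJ|^2$ and $\bB\cdot\bJ$ tend to the values $Q$ and $R$
in (\ref{Qt}) and (\ref{Rt}), and that of $E_g[\bJ]$ tends to (\ref{Eg}).
\item The averaged distribution of $(\bJ\cdot\bxi^\mu,y^\mu,T^\mu)$ over the
training set converges weakly to the law (\ref{law}). The limiting student field
has the density (\ref{Pt}).
\item The averaged fraction of misclassified training examples tends to (\ref{Et}).
\item Without the averages, all these limits hold in probability.
\end{enumerate}

We iterate (\ref{rule}) and collect the terms that belong to the same example:
\begin{equation}
\fl
\bJ=\sigma^m\bJ_0+\frac1N\sum_{\mu=1}^p w_\mu T^\mu\bxi^\mu,\qquad
w_\mu=\sum_{\ell=0}^{m-1}c_\ell\,\delta_{\mu,\mu(\ell)},\qquad
c_\ell=\eta\sigma^{m-1-\ell}.
\label{explicit}
\end{equation}
The weights $w_\mu$ depend only on the path. The vectors $T^\mu\bxi^\mu$ are
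independent of the path and of each other, and share the mean
$\bh=\bra T(y)\bxi\ket_\xi$.

We first determine this mean. For non-random $\bu$ of type $(q,r)$, the variable
$T(y)\,\bu\cdot\bxi$ converges in distribution and has the bounded second moment
$|\bu|^2$. Its mean therefore converges as well:
\begin{equation}
\bu\cdot\bh\to\rho r,\qquad
\rho\equiv\bra YT(Y)\ket=\sqrt{2/\pi}\,\big(1-2{\rm e}^{-a^2/2}\big).
\label{rho}
\end{equation}
The choice $\bu=\bB$ gives $\bB\cdot\bh\to\rho$. We would like to choose
$\bu=\bh$ too. Since $|\bh|^2=\bra T(y)\,\bh\cdot\bxi\ket_\xi\le|\bh|$, we have
$|\bh|\le1$. Reversing the sign of $\xi_i$ moves $y$ by at most $2b$, so it leaves
$T(y)$ unchanged unless $y$ is within $2b$ of one of the points $0,\pm a$.
Pairing each input with its image under this reversal gives
\[
\max_i|h_i|\le\Prob\big[{\rm dist}(y,\{0,\pm a\})\le2b\big]\to0,
\]
because $b\to0$ and the limit law of $y$ has no atoms. On any subsequence with
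$|\bh|^2\to q$, the vector $\bh$ is thus of type $(q,\rho)$, and (\ref{rho}) with
$\bu=\bh$ forces $q=\rho^2$. Hence $\bh$ is of type $(\rho^2,\rho)$. (Equivalently,
$|\bh-\rho\bB|\to0$. Quantitative statements of this kind for threshold
functions are known in Boolean Fourier analysis \cite{MORS,DDS}.)

For the order parameters we need two sums over the path. For $N>\gamma$ we have
$0<c_\ell\le\eta$, and $c_\ell-\eta{\rm e}^{-\gamma(t-\ell/N)}\to0$ uniformly in
$\ell<m$. The first sum, $N^{-1}\sum_\mu w_\mu=N^{-1}\sum_\ell c_\ell$, is not
random, and Riemann sums give
\[
\fl
\frac1N\sum_\ell c_\ell\to C_1\equiv\frac{\eta}{\gamma}(1-{\rm e}^{-\gamma t}),
\qquad
\frac1N\sum_\ell c_\ell^2\to C_2\equiv\frac{\eta^2}{2\gamma}(1-{\rm e}^{-2\gamma t}),
\]
with $C_1=\eta t$ and $C_2=\eta^2t$ if $\gamma=0$. The second sum is
\[
V\equiv\frac1N\sum_\mu w_\mu^2
=\frac1N\sum_\ell c_\ell^2
+\frac2N\sum_{\ell<\ell'}c_\ell c_{\ell'}\,\delta_{\mu(\ell),\mu(\ell')} .
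\]
The events $\mu(\ell)=\mu(\ell')$, for $\ell<\ell'$, have probability $1/p$ and
are pairwise independent, even when two pairs share an index. Therefore
\begin{equation}
\bra V\ket\to v\equiv C_2+C_1^2/\alpha,\qquad
{\rm Var}\,V\le\frac{2\eta^4m^2}{N^2p}\to0 .
\label{V}
\end{equation}

Now write $\bJ=\bM+\bK$, where
\[
\fl
\bM=\sigma^m\bJ_0+\Big(\frac1N\sum_\ell c_\ell\Big)\bh,\qquad
\bK=\frac1N\sum_\mu w_\mu\bd^\mu,\qquad \bd^\mu=T^\mu\bxi^\mu-\bh .
\]
The vector $\bM$ is non-random and its components tend uniformly to zero. The
$\bd^\mu$ are independent and centred, so $\bra\bJ\ket=\bM$ and
$\bra|\bJ|^2\ket=|\bM|^2+(1-|\bh|^2/N)\bra V\ket$. Inserting
$\bJ_0\cdot\bh\to\rho R_0$, $\bB\cdot\bh\to\rho$, $|\bh|^2\to\rho^2$ and
(\ref{V}), we obtain
\begin{eqnarray}
\fl
Q\equiv\lim\bra|\bJ|^2\ket={\rm e}^{-2\gamma t}Q_0
+2\rho C_1{\rm e}^{-\gamma t}R_0+C_2+(\rho^2+1/\alpha)C_1^2,
\label{Qt}\\
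\fl
R\equiv\lim\bra\bB\cdot\bJ\ket={\rm e}^{-\gamma t}R_0+\rho C_1 .
\label{Rt}
\end{eqnarray}
Note that $\Delta^2=Q-R^2={\rm e}^{-2\gamma t}(Q_0-R_0^2)+v$ is positive.

Next we show that {\em $\bJ$ is of type $(Q,R)$}. Split
$|\bK|^2=N^{-2}\sum_\mu w_\mu^2|\bd^\mu|^2+L$, where $L$ contains the cross terms.
Since $|\bd^\mu|$ differs from $\sqrt N$ by at most one, the diagonal sum lies
between $V(1-N^{-1/2})^2$ and $V(1+N^{-1/2})^2$, and so tends to $v$ in
probability. For every non-random $\bu$ we have
\begin{equation}
\fl
\bra(\bu\cdot\bK)^2\ket_{\rm sets}\le\frac{|\bu|^2V}{N},\qquad
\bra L^2\ket_{\rm sets}\le\frac{2V^2}{N},\qquad
\sum_i\bra K_i^4\ket_{\rm sets}\le\frac{48V^2}{N}.
\label{moments}
\end{equation}
The first bound follows from
$\bra(\bu\cdot\bd^\mu)^2\ket\le\bra(\bu\cdot\bxi^\mu)^2\ket=|\bu|^2$. For the
second, the products $\bd^\mu\cdot\bd^\nu$ with $\mu<\nu$ are centred and
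uncorrelated, and the same inequality bounds their second moments by
$\bra|\bd^\nu|^2\ket\le N$. For the third, a sum of independent centred variables
bounded in modulus by $\beta_\mu$ has fourth moment at most
$3(\sum_\mu\beta_\mu^2)^2$, and for $K_i$ we may take $\beta_\mu=2w_\mu/N$.
By (\ref{V}) the path averages of the right-hand sides of (\ref{moments}) vanish
in the limit, for bounded $|\bu|$. Hence $\bM\cdot\bK$, $\bB\cdot\bK$, $L$ and
$\max_i|K_i|$ all tend to zero in probability, and $\bJ$ is of type $(Q,R)$.

It follows that $E_g[\bJ]$ converges to (\ref{Eg}) in probability and, being
bounded, in mean. This proves (i). Letting $t\to\infty$ afterwards amounts to
replacing $R/(\sqrt2\,\Delta)$ in (\ref{Eg}) by $\rho/\sqrt{\gamma+2/\alpha}$,
for every $\gamma\ge0$.

We come to the fields on the training set. By symmetry, their averaged
distribution is that of the first example. Let $\bJ'$ be the vector
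(\ref{explicit}) with the term $\mu=1$ deleted. Because $|\bxi^1|^2=N$, we have exactly
\begin{equation}
\bJ\cdot\bxi^1=\bJ'\cdot\bxi^1+w_1T^1 .
\label{cavity}
\end{equation}
The weight $w_1$ is a sum of independent terms, one for each time step, so
\begin{equation}
\bra{\rm e}^{-ikw_1}\ket
=\prod_\ell\Big[1+\frac{{\rm e}^{-ikc_\ell}-1}{p}\Big]
\ \to\ {\rm e}^{\chi_{\rm r}(k)+i\chi_{\rm i}(k)},
\label{poisson}
\end{equation}
where
\[
\fl
\chi_{\rm r}(k)=\frac1\alpha\int_0^t\!ds\,
\big\{\cos[\eta k{\rm e}^{-\gamma(t-s)}]-1\big\},\qquad
\chi_{\rm i}(k)=-\frac1\alpha\int_0^t\!ds\,\sin[\eta k{\rm e}^{-\gamma(t-s)}].
\]
The limit is the characteristic function of $W=\sum_j\eta{\rm e}^{-\gamma(t-s_j)}$,
where the $s_j$ are the points of a Poisson process of rate $1/\alpha$ on $[0,t]$.
In particular $|\bJ-\bJ'|=w_1/\sqrt N\to0$ in probability, so $\bJ'$ is also of
type $(Q,R)$. The pair $(\bJ',w_1)$ is independent of $\bxi^1$. Averaging over
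$\bxi^1$ first, we get
\[
\bra{\rm e}^{i(k\bJ'\cdot\bxi^1+k'y^1+k''w_1)}\ket
=\Big\bra{\rm e}^{ik''w_1}\prod_j\cos(kJ_j'+k'B_j)\Big\ket .
\]
The product is bounded, and by (\ref{clt}) it converges in probability to a
constant. So $(\bJ'\cdot\bxi^1,y^1,w_1)$ converges in distribution to
$(RY+\Delta Z,Y,W)$, with $Y$, $Z$ and $W$ independent. With (\ref{cavity}) and
the mapping theorem this gives the convergence in distribution
\begin{equation}
\fl
(\bJ\cdot\bxi^1,y^1,T^1)\ \to\ (X,Y,T(Y)),\qquad X=RY+\Delta Z+T(Y)W .
\label{law}
\end{equation}

Both remaining formulae are read off from one characteristic function, that of
\[
U\equiv T(Y)X=R\,YT(Y)+\Delta\,T(Y)Z+W .
\]
The three terms are independent, because $T(Y)Z$ is a standard Gaussian variable
independent of $(Y,W)$. Since $T=\pm1$, we can write
\[
\fl
\bra{\rm e}^{-i\Lambda YT(Y)}\ket={\rm e}^{-\Lambda^2/2}[1-iG_a(\Lambda)],\qquad
G_a(\Lambda)\equiv{\rm e}^{\Lambda^2/2}\bra T(Y)\sin(\Lambda Y)\ket .
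\]
Differentiation gives
$G_a'(\Lambda)=-{\rm e}^{\Lambda^2/2}\int dy\,T(y)\,\partial_y[\phi(y)\cos(\Lambda y)]$.
The function $T$ jumps by $2$ at the origin and by $-2$ at $\pm a$. Integrating
by parts, and using $G_a(0)=0$, we find
\begin{equation}
G_a(\Lambda)=\int_0^\Lambda\!\frac{d\lambda}{\sqrt{2\pi}}\,
{\rm e}^{\lambda^2/2}\big[2-4{\rm e}^{-a^2/2}\cos(a\lambda)\big],
\label{Ga}
\end{equation}
where the second term is absent for $a=\infty$. Multiplying the three
characteristic functions,
\begin{equation}
\Phi(k)\equiv\bra{\rm e}^{-ikU}\ket
={\rm e}^{-\frac12Qk^2+\chi_{\rm r}(k)+i\chi_{\rm i}(k)}\,[1-iG_a(kR)],
\label{Phi}
\end{equation}
and $|\Phi(k)|\le{\rm e}^{-\Delta^2k^2/2}$. The law of $X$ is symmetric, because
$(Y,Z)\to(-Y,-Z)$ almost surely reverses its sign. As $X=\pm U$, its
characteristic function is $\bra\cos(kU)\ket={\rm Re}\,\Phi(k)$. Fourier
inversion now gives the density
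\begin{equation}
\fl
P_t(x)=\int\!\frac{dk}{2\pi}\,{\rm e}^{-\frac12Qk^2+\chi_{\rm r}(k)}\cos(kx)
\big[\cos\chi_{\rm i}(k)+G_a(kR)\sin\chi_{\rm i}(k)\big],
\label{Pt}
\end{equation}
which completes (ii).

The training error is given by the imaginary part of $\Phi$. Since $\Delta>0$,
the variable $U$ has no atoms, and by (\ref{law}) the averaged training error
tends to $E_t=\Prob[U<0]$. For a variable without atoms, the inversion formula of
Gil-Pelaez \cite{GP} reads
$\Prob[U<0]=\frac12-\pi^{-1}\int_0^\infty dk\,\bra\sin(kU)\ket/k$. Hence
\begin{equation}
\fl
E_t=\frac12-\int\!\frac{dk}{2\pi k}\,{\rm e}^{-\frac12Qk^2+\chi_{\rm r}(k)}
\big[G_a(kR)\cos\chi_{\rm i}(k)-\sin\chi_{\rm i}(k)\big],
\label{Et}
\end{equation}
which is (iii). With (\ref{Ga}) inserted, our formulae (\ref{Eg}), (\ref{Qt}),
(\ref{Rt}), (\ref{Pt}) and (\ref{Et}) are equations (1), (7), (8), (11) and (12)
of \cite{IC}.\footnote{We have corrected some misprints in the preprint version
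of \cite{IC}. The function written erf in its equations (1) and (9) must be read
as erfc, since $R=0$ has to give $E_g=1/2$. The factor $\sigma$ is $1-\gamma/N$.
In its equation (11), the first exponent should contain $\hat x^2$ in place of
$x^2$, and the upper limit should be $\hat xR$. Our $k$ is its $\hat x$.}

Part (iv) has already been shown for the order parameters and the generalization
error. For the training set, let $f$ be a bounded function that is almost surely
continuous under the law (\ref{law}), such as the indicator of an error, and put
$f_\mu=f(\bJ\cdot\bxi^\mu,y^\mu,T^\mu)$. The variance of $p^{-1}\sum_\mu f_\mu$ is
${\rm Cov}(f_1,f_2)+O(1/p)$, so it suffices to show that two examples become
independent. Delete both from (\ref{explicit}). The resulting vector $\bJ''$ is
of type $(Q,R)$, and (\ref{cavity}) holds for each of the two examples with
$\bJ''$ in place of $\bJ'$, up to an error of at most
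$(w_1+w_2)|\bxi^1\cdot\bxi^2|/N$. This error vanishes in probability, as
$\bra(\bxi^1\cdot\bxi^2)^2\ket=N$. Averaging over $\bxi^1$ and $\bxi^2$ first now
produces two products of cosines, each tending to its constant limit. Moreover
\[
\bra{\rm e}^{-ikw_1-ik'w_2}\ket
=\prod_\ell\Big[1+\frac{{\rm e}^{-ikc_\ell}-1}{p}
+\frac{{\rm e}^{-ik'c_\ell}-1}{p}\Big]
\]
tends to the product of two limits of the form (\ref{poisson}). The two examples
therefore converge jointly to independent copies of (\ref{law}), and
${\rm Cov}(f_1,f_2)\to0$.

The representation of $U$ also explains why the two asymptotic errors merge for
large $\alpha$, as was observed in \cite{IC}. We have $E_g=\Prob[U-W<0]$, where
$U-W$ is independent of $W\ge0$ and has a density bounded by
$(2\pi\Delta^2)^{-1/2}$. Since $\bra W\ket=C_1/\alpha$,
\[
0\le E_g-E_t\le\frac{C_1}{\sqrt{2\pi}\,\alpha\Delta},
\]
and the right-hand side tends to $[\pi\alpha(\alpha\gamma+2)]^{-1/2}$ as
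$t\to\infty$.

To conclude, the solution of on-line Hebbian learning with a reversed wedge
teacher follows from the single fact that the student vector is of type $(Q,R)$,
with or without any given example. A fresh input then sees a Gaussian field, and
a training input sees the same field plus its own accumulated weight, signed by
its label. The same $Q$ and $R$ govern both, so nothing has to be computed twice.
Up to (\ref{law}), the shape of the wedge entered only through the value of $\rho$
and the evaluation of (\ref{Eg}), and the proof applies to any teacher with
outputs $\pm1$ and finitely many jumps. It does depend on the Hebb rule: when the
update involves the student field, the weights $w_\mu$ are no longer independent
of the inputs, and one needs the general theories \cite{HC,LW,FW}.

\end{document}
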